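# The Effective Size of a Crowd and Higher-Order Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who does not know the information structure asks $n$ Bayesian agents about an unknown quantity, and about one another's beliefs up to order $k$. Each agent's signal contains an unbiased reading of the quantity, with conditionally independent errors of average variance $\sigma^2$. We show that the smallest mean squared error the principal can guarantee is exactly $\sigma^2/n_k$, where

$$n_k=n\sin^2\!\Big(\min\Big\{2k\arcsin\tfrac1{\sqrt n},\ \tfrac\pi2\Big\}\Big).$$

Thus $k$ orders of belief in a large crowd are worth $4k^2$ signals, and about $\frac\pi4\sqrt n$ orders are necessary and sufficient to match the guarantee from observing every signal. A simple linear procedure attains the bound using only expectations of population averages. No procedure does better, even with all agents' complete order-$k$ belief hierarchies and knowledge of the information structure. We also bound the procedure's error under arbitrary correlation and misspecified reports.

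## 1. Introduction

The usual explanation of the wisdom of crowds, familiar since Galton (1907), is statistical. If $n$ people hold independent unbiased readings of a quantity, each with variance $\sigma^2$, then their average has variance $\sigma^2/n$. But people report beliefs rather than readings. A Bayesian shrinks her reading toward what she already believed, and when everyone shrinks toward the same point, averaging does not undo the shrinkage.

Higher-order beliefs offer a remedy. Chen, Mueller-Frank and Pai (2021, henceforth CMP) elicit beliefs about the state, together with expectations of the population average belief. Their Population-Mean-Based Aggregation (PMBA) procedure recovers the state in a large population. It requires the principal to ask about a state space rich enough that no aggregate uncertainty remains. For a fixed finite population, CMP show that the entire belief hierarchy determines the pooled posterior, but that no finite order does in general.

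These results concern exact recovery, and they leave a quantitative question open. Consider a principal who asks a panel of $n$ forecasters about next year's inflation. She cannot list the factors behind their forecasts. She can ask for a forecast, a forecast of the average forecast, a forecast of the average of those, and so on. *If she stops at order $k$, how many of the panel's $n$ signals has she effectively collected?*

We answer this question exactly, for every $n$ and $k$. The answer is the number $n_k$ above.

| Order $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $n=10$ | 3.6 | 9.2 | 10 | 10 | 10 | 10 | 10 | 10 |
| $n=100$ | 4.0 | 15.2 | 32.0 | 51.6 | 71.0 | 87.0 | 97.2 | 100 |
| $n\to\infty$ | 4 | 16 | 36 | 64 | 100 | 144 | 196 | 256 |

*Table 1. The effective size $n_k$ of a crowd.*

The closest antecedents are the pivoting rules of Palley and Soll (2019) and Rilling (2024), and the query model of Frongillo, Monroe, Neyman and Waggoner (2025). The pivoting rules use two orders. Frongillo et al. allow any order and obtain asymptotic bounds for linear rules in a different model. Section 6 gives a fuller comparison.

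### 1.1. Summary of Model and Results

Agents share a prior, and their signals are independent conditional on a state. The state space is unrestricted and unknown to the principal, who asks only about one real-valued target. There are three results.

1. **A procedure.** Theorem 1 shows that $k$ numbers from each agent, used only through their population averages, guarantee error $\sigma^2/n_k$. Agents may be heterogeneous, and the principal need not know $\sigma^2$.
2. **Optimality.** Theorem 2 shows that no function of the complete order-$k$ hierarchies guarantees a smaller error. In the worst case, CMP's population-mean question, iterated, is as good as any question of the same order.
3. **Robustness.** Theorem 3 drops independence and unbiasedness, and allows errors in reports.

The upper bound rests on one identity. Let $M$ denote the operator "average expectation of," let $X$ be the target, and let $\bar\epsilon$ be the error of the average reading. Then $X-MX=(nM-I)\bar\epsilon$. Because of this identity, combining the first $k$ average expectations amounts to applying a polynomial in $M$ to $\bar\epsilon$. We find the best polynomial. Its points of alternation then tell us how to construct an information structure in which nothing does better.

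## 2. Iterated Population-Mean Aggregation

### 2.1. General Model and Notation

There are $n\ge2$ agents. An *information structure* $P$ consists of a common prior over a state $\omega$ and signals $s_1,\dots,s_n$, all in standard Borel spaces, and a square-integrable *target* $X=f(\omega)\in\mathbb R$. Agent $i$ observes $s_i$. Reports are truthful except in Section 4.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. Bars denote averages over agents. Let

$$E_iZ=\mathbb E[Z\mid s_i],\qquad M=\frac1n\sum_{i=1}^nE_i .$$

As an average of orthogonal projections, $M$ is self-adjoint with spectrum in $[0,1]$. The average forecast is $MX$, and the average forecast of the average forecast is $M^2X$.

Belief hierarchies about $X$ are as in Mertens and Zamir (1985). Agent $i$'s first-order belief $t_i^1$ is the conditional law of $X$ given $s_i$. Her belief $t_i^{\ell+1}$ is the conditional law of $(X,(t_j^\ell)_{j\ne i})$ given $s_i$. An *order-$k$ procedure* is any measurable real function of $(t_1^k,\dots,t_n^k)$. Randomization cannot help under squared loss, so we omit it.

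**Assumption 1 (Unbiased Readings).** The structure $P$ satisfies the following.

1. The signals are independent conditional on $\omega$.
2. For each $i$ there is a square-integrable $g_i=g_i(s_i)$ with $\mathbb E[g_i\mid\omega]=X$.

The *noise level* $\sigma^2(P)$ is the infimum of $\frac1n\sum_i\|g_i-X\|^2$ over all such readings.

The first part permits correlation conditional on $X$, since shared sources can be included in $\omega$. The second part holds for every target under CMP's full-rank assumption. Indeed, if the state space is finite and agent $i$'s possible posteriors $\mu_i$ have full rank, then $\mathbb E[\mu_i\mu_i^{\top}]$ is invertible, and some linear function of $\mu_i$ is unbiased for $X$.

The readings are used only to measure how informative the signals are. Computing one requires reasoning about signal distributions in counterfactual states, and we never ask an agent to report it.

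**Definition 1.** A procedure with output $\hat X$ is *worth $N$ signals* on a class of structures if $N\,\|\hat X-X\|^2\le\sigma^2(P)$ for every $P$ in the class. Unless stated otherwise, the class consists of all structures satisfying Assumption 1.

### 2.2. IPMA Procedure

Define

$$\gamma=\arcsin\frac1{\sqrt n},\qquad \psi_j=\min\Big\{2j\gamma,\frac\pi2\Big\},\qquad n_k=n\sin^2\psi_k,\qquad k^*=\Big\lceil\frac{\pi}{4\gamma}\Big\rceil .$$

Then $n_k=n$ exactly when $k\ge k^*$. Also $n_k\le4k^2$, and $n_k\to4k^2$ as $n\to\infty$.

> **Procedure 1: Iterated Population-Mean Aggregation (IPMA)**
>
> 1. Ask each agent for her forecast $E_iX$. Let $w_0=w_1$ be the average answer.
> 2. For $j=1,\dots,k-1$, ask each agent by how much she expects $w_j$ to fall short of the target. Set
> $$w_{j+1}=2w_j-w_{j-1}+\frac4n\sum_{i=1}^nE_i[X-w_j].$$
> 3. Output $\hat X_k=\sum_{j=1}^kc_jw_j$, where the weights $c_j$ sum to one and are proportional to $b_j=\cos\psi_{j-1}+\cos\psi_j$.

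Agents are told how $w_j$ is defined but not its value, so all the questions can be asked at once. Equivalently, the principal can elicit $E_iX,E_iMX,\dots,E_iM^{k-1}X$ and form the linear combinations herself. Hence IPMA is an order-$k$ procedure.

**Theorem 1.** *Under Assumption 1, $\|\hat X_k-X\|^2\le\sigma^2(P)/n_k$. That is, IPMA is worth $n_k$ signals.*

In particular, with $k^*$ orders IPMA is at least as accurate as the average of the unbiased readings, in every structure satisfying Assumption 1.

For $k=2$ and $n\ge7$, the procedure and its guarantee are

$$\hat X_2=MX+\frac{2(n-4)}{n-2}\,(MX-M^2X),\qquad n_2=16\Big(1-\frac1n\Big)\Big(1-\frac2n\Big)^2 .$$

As $n\to\infty$ this becomes $3MX-2M^2X$, the neutral pivot of Rilling (2024). The corresponding limit for $k=3$ is $(19MX-32M^2X+16M^3X)/3$.

### 2.3. The Proof of Theorem 1

Throughout, we parametrize $\lambda\in[0,1)$ as $\lambda=\sin^2\phi$ with $\phi\in[0,\pi/2)$. Define polynomials by $V_0=V_1=1$ and $V_{j+1}=2(1-2\lambda)V_j-V_{j-1}$. Since $1-2\lambda=\cos2\phi$,

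$$V_j(\lambda)=\frac{\cos(2j-1)\phi}{\cos\phi}.$$

The errors $X-w_j$ satisfy the same recursion with $M$ in place of $\lambda$, starting from $(I-M)X$. Therefore

$$X-\hat X_k=q(M)(I-M)X,\qquad\text{where } q=\sum_{j=1}^kc_jV_j\text{ and }q(0)=1. \tag{1}$$

Set $h(\lambda)=(1-n\lambda)q(\lambda)$. We need two lemmas, both proved in Appendix A.

**Lemma 1.** *If $k<k^*$, then*

$$h(\lambda)=\cos2k\phi-\tau\tan\phi\,\sin2k\phi,\qquad \tau=\sqrt{n-1}\,\cot2k\gamma>0 .$$

*If $k\ge k^*$, then $|h|\le1$ on $[0,1]$. In both cases $c_1\ge\dots\ge c_k\ge0$ and $c_1\le2/\sqrt{n_k}$.*

**Lemma 2.** *Under Assumption 1, let $\epsilon_i=g_i-X$. Then $\|\bar\epsilon\|^2=n^{-2}\sum_i\|\epsilon_i\|^2$, $\langle X,\bar\epsilon\rangle=0$, and*

$$(I-M)X=(nM-I)\bar\epsilon . \tag{2}$$

*Proof of Theorem 1.* By (1) and (2), $\hat X_k-X=h(M)\bar\epsilon$. It suffices to show that

$$\|h(M)\bar\epsilon\|^2\le\|\bar\epsilon\|^2/\sin^2\psi_k,$$

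and then take the infimum over readings. For $k\ge k^*$ this follows from $|h|\le1$. Suppose $k<k^*$.

Let $\Pi$ be the spectral resolution of $M$, and let $\nu(A)=\|\Pi(A)\bar\epsilon\|^2$. Applying $\Pi(\{1\})$ to (2) gives $(n-1)\Pi(\{1\})\bar\epsilon=0$, so $\nu(\{1\})=0$. For $u<1$, the operator $I-M$ is invertible on the range of $\Pi([0,u])$. Hence (2) gives

$$\langle X,\Pi([0,u])\bar\epsilon\rangle=\int_{[0,u]}\frac{n\lambda-1}{1-\lambda}\,d\nu=\int_{[0,u]}\Big((n-1)\frac{\lambda}{1-\lambda}-1\Big)d\nu .$$

As $u\uparrow1$, the left side tends to $\langle X,\bar\epsilon\rangle=0$. By monotone convergence,

$$\int\frac{\lambda}{1-\lambda}\,d\nu=\frac{\|\bar\epsilon\|^2}{n-1}.$$

Lemma 1 and the Cauchy–Schwarz inequality give $h(\lambda)^2\le1+\tau^2\lambda/(1-\lambda)$. Thus

$$\|h(M)\bar\epsilon\|^2=\int h^2\,d\nu\le\Big(1+\frac{\tau^2}{n-1}\Big)\|\bar\epsilon\|^2=\frac{\|\bar\epsilon\|^2}{\sin^22k\gamma}.\qquad\blacksquare$$

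## 3. Optimal Aggregation: Full Hierarchies and Finite State Spaces

IPMA is linear, uses only means, and ignores the cross-sectional variation in reports that PMBA exploits. We now show that none of these restrictions costs anything in the worst case.

**Theorem 2.** *Fix $n\ge2$ and $k\ge1$.*

1. *For every $\eta>0$ there is a Gaussian structure $P$ satisfying Assumption 1, with conditionally i.i.d. signals and $\sigma^2(P)\le1$, in which every order-$k$ procedure has mean squared error at least $1/n_k-\eta$. This includes procedures tailored to $P$.*
2. *No function of the iterated expectations $E_{i_1}\cdots E_{i_\ell}X$, $1\le\ell\le k$, is worth more than $n_k$ signals, even on the class of finite, full-support, full-rank structures with conditionally i.i.d. signals.*

**Corollary 1.** *The best order-$k$ procedure is worth exactly $n_k$ signals. A principal who knows $P$ and observes every signal can guarantee exactly $n$. Matching her guarantee requires exactly $k^*$ orders.*

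In particular, no second-order procedure is worth more than sixteen signals, however large the crowd. This covers pivoting, the Surprisingly Popular rule, and PMBA applied to beliefs about $X$. There is no conflict with CMP, whose principal asks about the whole state.

### 3.1. Gaussian Information Structures

Fix $v_0\ge0$, distinct $\rho_1,\dots,\rho_m\in(0,1)$, and positive $p_1,\dots,p_m$ summing to one. Let $v_a=p_a\rho_a/(1-\rho_a)$ for $a\ge1$.

The state is $\omega=(\theta_0,\dots,\theta_m)$, with independent coordinates $\theta_a\sim N(0,v_a)$. The target is $X=\sum_{a=0}^m\theta_a$. Agent $i$ observes $\theta_0$ and

$$z_{ia}=\theta_a+e_{ia},\qquad a=1,\dots,m,$$

where the $e_{ia}\sim N(0,p_a)$ are independent of one another and of $\omega$. The reading $\theta_0+\sum_az_{ia}$ shows that $\sigma^2(P)\le1$.

Define $y_i^\ell=\theta_0+\sum_{a=1}^m\rho_a^\ell z_{ia}$ and $Y^k=(y_i^\ell)_{i\le n,\,1\le\ell\le k}$. Since $E_i\theta_a=E_iz_{ja}=\rho_az_{ia}$ for $j\ne i$,

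$$E_iX=y_i^1,\qquad E_iy_j^\ell=y_i^{\ell+1}\quad(j\ne i). \tag{3}$$

Finally, for a polynomial $r$, put

$$\lambda_a=\frac{1+(n-1)\rho_a}{n},\qquad \kappa_a=\frac{\rho_a^2}{\lambda_a(1-\rho_a)},\qquad F(r)=\sum_{a=1}^mp_a\Big[\frac{\rho_a}{n\lambda_a}+\kappa_a\,r(\lambda_a)^2\Big].$$

The next lemma is proved in Appendix B.

**Lemma 3.** *In this structure, $(t_1^k,\dots,t_n^k)$ is a function of $Y^k$. Hence every order-$k$ procedure has mean squared error at least*

$$R:=\operatorname{Var}(X\mid Y^k)=\min\big\{v_0\,r(1)^2+F(r):\ \deg r\le k,\ r(0)=1\big\}.$$

### 3.2. The Proof of Theorem 2

We prove part 1 here. Part 2 follows by a randomization argument given in Appendix B.

If $k\ge k^*$, take $m=1$ and $v_0=0$. Then $R\ge\rho_1/(n\lambda_1)$, which tends to $1/n$ as $\rho_1\to1$. Here $Y^1$ reveals every signal, so this also proves the upper limit of $n$ for the fully informed principal in Corollary 1. She attains it by Lemma 2.

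Now suppose $k<k^*$, and take $m=k$. Let $r^*(\lambda)=(1-\lambda)q(\lambda)$ be the error polynomial of IPMA. We choose the parameters so that IPMA becomes the Bayes estimator as $v_0\to\infty$.

**Step 1: Choosing the $\rho_a$.** By Lemma 1,

$$h=\sqrt{1+\tau^2\tan^2\phi}\;\cos\Phi(\phi),\qquad \Phi(\phi)=2k\phi+\arctan(\tau\tan\phi).$$

The function $\Phi$ is continuous and strictly increasing. It satisfies $\Phi(\gamma)=\pi/2$, and it tends to $k\pi+\pi/2$ as $\phi\uparrow\pi/2$. So there are $\gamma<\phi_1<\dots<\phi_k<\pi/2$ with $\Phi(\phi_a)=a\pi$.

Set $\lambda_a=\sin^2\phi_a\in(1/n,1)$, which determines $\rho_a\in(0,1)$. We have $1-\lambda_a=\frac{n-1}n(1-\rho_a)$ and $1-n\lambda_a=-(n-1)\rho_a$. Therefore

$$r^*(\lambda_a)=-\frac{1-\rho_a}{n\rho_a}\,h(\lambda_a),\qquad h(\lambda_a)=(-1)^a\sqrt{1+\frac{\tau^2\lambda_a}{1-\lambda_a}} . \tag{4}$$

Each bracket in $F(r^*)$ then equals

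$$\frac{\rho_a}{n\lambda_a}+\frac{1-\rho_a}{n^2\lambda_a}+\frac{\tau^2}{n(n-1)}=\frac{1+\cot^22k\gamma}{n}=\frac1{n_k}.$$

So $F(r^*)=1/n_k$ for any choice of the $p_a$.

**Step 2: Choosing the $p_a$.** Let $G_a=\prod_{a'\ne a}(\lambda_{a'}-\lambda_a)$. By (4), both $G_a$ and $r^*(\lambda_a)$ have sign $(-1)^{a-1}$. We may therefore set

$$p_a=\frac{K}{\kappa_a\lambda_a(1-\lambda_a)\,r^*(\lambda_a)\,G_a}>0,$$

with $K>0$ chosen so that $\sum_ap_a=1$.

Consider any $r$ of degree at most $k$ with $r(0)=1$ and $r(1)=0$. Then $r-r^*=\lambda(1-\lambda)u$ for a polynomial $u$ of degree at most $k-2$, with $u=0$ if $k=1$. It follows that

$$\sum_ap_a\kappa_a\,r^*(\lambda_a)\,(r-r^*)(\lambda_a)=K\sum_a\frac{u(\lambda_a)}{G_a}=0 .$$

The last sum vanishes because, by Lagrange interpolation, it is the coefficient of $\lambda^{k-1}$ in $u$, up to sign. Consequently

$$F(r)=\frac1{n_k}+\sum_ap_a\kappa_a\,(r-r^*)(\lambda_a)^2\ \ge\ \frac1{n_k}. \tag{5}$$

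**Step 3: Letting $v_0\to\infty$.** Let $r_{v_0}$ attain the minimum in Lemma 3. Comparison with $r^*$ gives

$$v_0\,r_{v_0}(1)^2+F(r_{v_0})\le1/n_k .$$

Hence $r_{v_0}(1)\to0$, and the values of $r_{v_0}$ at the $k+1$ points $0,\lambda_1,\dots,\lambda_k$ remain bounded. So the polynomials $r_{v_0}$ have bounded coefficients, and each of their limit points satisfies (5). Thus $R\to1/n_k$. $\blacksquare$

Equation (5) also shows that, for $k<k^*$, IPMA is the only fixed linear combination of $MX,\dots,M^kX$ that is worth $n_k$ signals.

## 4. Robust Aggregation: Correlation and Misspecification

We now drop Assumption 1. Signals may be arbitrarily correlated, some agents may be uninformed, and unbiased readings need not exist. We compare IPMA with the average of *any* functions of the individual signals, including functions chosen with knowledge of $P$.

We also allow mistakes in reports. As in CMP's analysis of misspecification, only the average mistake is restricted.

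**Assumption 2.** For each of the $k$ questions in Procedure 1, the average answer differs from its value under error-free reporting by a random variable of norm at most $\delta$.

**Theorem 3.** *Consider any information structure, and suppose Assumption 2 holds. Run Procedure 1 with any weights $c_1\ge\dots\ge c_k\ge0$ summing to one, and call the output $\tilde X$. For any square-integrable functions $g_i(s_i)$, let $\Delta^2=\frac1n\sum_i\|g_i-\bar g\|^2$. Then*

$$\|\tilde X-X\|\le\|\bar g-X\|+\frac{c_1}2\,\Delta+k^2\delta .$$

For the IPMA weights, the middle term is at most $\Delta/\sqrt{n_k}$ by Lemma 1. For equal weights it is $\Delta/(2k)$, whatever the size of the crowd. By Theorem 2, no order-$k$ procedure achieves a coefficient below $1/(2k)$ for all $n$.

As an example, suppose the target and signals are jointly Gaussian, with any correlation. The full-information posterior mean $X^*=\mathbb E[X\mid s_1,\dots,s_n]$ then has the form $\bar g$. Replacing the target by $X^*$ changes no report. So with equal weights and $\delta=0$, the output is within $\Delta/(2k)$ of $X^*$ in norm.

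*Proof of Theorem 3.* Let $\hat X$ be the output under error-free reporting. Equation (1) holds for any weights, so

$$X-\hat X=q(M)(I-M)(X-\bar g)+q(M)(I-M)\bar g .$$

**Step 1: The first term.** We have $(1-\lambda)q=\sum_jc_j\cos\phi\cos(2j-1)\phi\in[-1,1]$. So this term has norm at most $\|X-\bar g\|$.

**Step 2: The second term.** With $c_{k+1}=0$, summation by parts gives

$$\sqrt{\lambda(1-\lambda)}\,q=\frac12\sum_{j=1}^kc_j\big(\sin2j\phi-\sin2(j-1)\phi\big)=\frac12\sum_{j=1}^k(c_j-c_{j+1})\sin2j\phi .$$

This is at most $c_1/2$ in absolute value. Note also that $(I-M)\bar g=\frac1n\sum_iE_i(g_i-\bar g)$.

Take any $Z\in L^2(P)$, and let $W=q(M)Z$. Since $\sum_i(g_i-\bar g)=0$,

$$\begin{aligned}\langle Z,q(M)(I-M)\bar g\rangle&=\frac1n\sum_i\langle E_iW-MW,\ g_i-\bar g\rangle\\&\le\Delta\Big(\frac1n\sum_i\|E_iW-MW\|^2\Big)^{1/2}\\&=\Delta\,\langle W,(M-M^2)W\rangle^{1/2}\ \le\ \frac{c_1}{2}\,\Delta\,\|Z\| .\end{aligned}$$

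So the second term has norm at most $c_1\Delta/2$.

**Step 3: Reporting errors.** Let $\zeta_0,\dots,\zeta_{k-1}$ be the errors in the average answers. Solving the recursion shows that they change $w_j$ by

$$\zeta_0+4\sum_{\ell=1}^{j-1}(j-\ell)\zeta_\ell,$$

which has norm at most $(1+2j(j-1))\delta$. These bounds increase with $j$, while the weights do not. Their weighted average is thus at most their plain average, which is $(2k^2+1)\delta/3\le k^2\delta$. $\blacksquare$

## 5. Extensions

### 5.1. Aggregating Beliefs about an Event

Theorem 1 applies when $X$ is the indicator of an event. Knowing that $X$ is binary may help the principal, but in a large crowd it improves her guarantee by a factor of at most $9/4$. The construction is in the spirit of Rubinstein (1989) and Lipman (2003).

**Proposition 1.** *On finite structures with $X\in\{0,1\}$ that satisfy Assumption 1, no order-$k$ procedure is worth more than $9k^2-1$ signals.*

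*Proof.* Let $\omega$ be uniform on $\{1,\dots,L\}$ with $L=3k$. Given $\omega$, each agent independently observes $\omega-1$ or $\omega$ with equal probability. Consider two targets: the indicator $X$ that $\omega$ is even, and $1-X$.

The reading $g(s)=\frac12+(-1)^s(s-\frac L2)$ is unbiased for $X$, with error $\pm(\omega-\frac{L+1}2)$. So both structures have $\sigma^2\le(L^2-1)/12$.

Let $t_*^1$ be the uniform law on $\{0,1\}$. Let $t_*^{\ell+1}$ be the belief that the target is uniform and that all other agents surely hold $t_*^\ell$. An agent with signal $1\le s\le L-1$ finds states $s$ and $s+1$ equally likely, and she knows that all other signals lie within one of hers. By induction, she holds $t_*^\ell$ whenever $\ell\le s\le L-\ell$, in both structures.

With probability $1/3$ we have $k+1\le\omega\le2k$. Every agent then holds $t_*^k$, so the procedure returns the same number $x$ in both structures. The two mean squared errors sum to at least $\frac13(x^2+(1-x)^2)\ge\frac16$. One of them is therefore at least $1/12$, and the procedure is worth at most $L^2-1$ signals. $\blacksquare$

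### 5.2. Deliberation instead of a Survey

The principal might instead let the agents talk, as in Geanakoplos and Polemarchakis (1982). In each round, all agents simultaneously announce their posterior distributions of $X$, given their signals and all earlier announcements. In the worst case, $k$ such rounds do not improve on a single $k$-question survey.

**Proposition 2.** *The bound in Theorem 2(1) also holds for every function of the transcript of $k$ rounds.*

*Proof.* In the structures of Section 3.1, we show by induction that the posteriors announced in round $\ell$ are normal, with nonrandom variances and with means linear in $Y^\ell$. For $\ell=1$ this follows from (3).

Let $A$ be the vector of means announced in the first $\ell$ rounds. Agent $i$'s next posterior is normal, with nonrandom variance and mean $E_iX+K_i(A-E_iA)$ for a nonrandom row vector $K_i$. By (3), this mean is linear in $Y^{\ell+1}$.

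The transcript is therefore a function of $Y^k$, and any estimate based on it has mean squared error at least $R$. $\blacksquare$

## 6. Related Literature and Conclusions

Prelec, Seung and McCoy (2017) showed how predictions of others' answers can identify the truth, and CMP extended the reach of this idea through the population-mean question. CMP's impossibility result for finite orders adapts Lipman (2003). Corollary 1 complements it by measuring what each finite order does deliver. Our use of iterated expectations as powers of an operator follows Samet (1998) and Golub and Morris (2017).

Palley and Soll (2019) introduced pivoting to remove shared information from an average forecast. In their model, Rilling (2024) showed that the neutral pivot is the largest pivot that never does worse than the simple average in a large crowd. Our results identify it as the large-crowd limit of the minimax rule among all second-order procedures. They also supply its finite-crowd correction and its analogue at every order.

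Worst-case forecast aggregation was initiated by Arieli, Babichenko and Smorodinsky (2018); see also Neyman and Roughgarden (2022). Pan, Chen and Kong (2023) and Kong (2024) add predictions of peers' reports for binary states. For two conditionally independent forecasters, Kong shows that regret vanishes as the order grows.

The closest quantitative work is Frongillo et al. (2025). Their target is a sum of independent components, each observed exactly by some subset of agents. They consider linear rules whose queries have order at most $d$ and involve at most $d$ agents. Using Chebyshev polynomials, they show that the error relative to the prior variance is $1-\Theta(d^2/n)$ when $d\ll\sqrt n$ and vanishes when $d\gg\sqrt n$. The $\sqrt n$ scale and the polynomial method thus already appear in their work. Our model and benchmark differ from theirs, and neither result implies the other. We allow general signal distributions, obtain the exact value for every $n$ and $k$, and prove optimality against nonlinear functions of complete hierarchies.

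Several of our tools are classical. The recursion in Procedure 1 is a Chebyshev semi-iteration. Rates of order $1/k$ for such methods, with matching lower bounds, are well known for ill-posed linear equations (Brakhage, 1987; Hanke, 1991; Nemirovsky, 1992). Placing weights on alternation points, as in Section 3.2, is familiar from optimal design for extrapolation (Hoel and Levine, 1964). The sine law and the constant $\pi/4$ formally resemble those of Grover's search algorithm (Boyer, Brassard, Høyer and Tapp, 1998).

To conclude, a principal who cannot describe the state space is limited both by the number of agents and by the depth of her questions. Depth $k$ can guarantee her at most $4k^2$ signals, and iterating the population-mean question attains the best possible guarantee for every crowd size. These are worst-case statements under a common prior. In a particular structure, pooling the signals can do much better than $\sigma^2/n$. We have not determined the exact large-crowd value for binary targets, which lies between $4k^2$ and $9k^2-1$.

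## Appendix A. Proofs from Section 2

### A.1. Proof of Lemma 1

The $b_j$ are nonnegative and nonincreasing, and they vanish for $j>k^*$. So we may assume $k\le k^*$. Put

$$C_j=\cos2j\gamma,\qquad A_j=C_{j-1}+C_j=2\cos\gamma\cos(2j-1)\gamma .$$

Then $A_0=A_1$ and $A_{j+1}+A_{j-1}=2C_1A_j$. Also $1-n\lambda=\frac n2(\cos2\phi-C_1)$. Hence $h$ is the multiple of

$$S=2(\cos2\phi-C_1)\sum_{j=1}^kb_jV_j$$

that equals one at $\phi=0$.

Let $W_j=A_jV_{j+1}-A_{j+1}V_j$, so that $W_0=0$. The recursions for $A_j$ and $V_j$ give

$$2(\cos2\phi-C_1)A_jV_j=W_j-W_{j-1}.$$

**Case $k<k^*$.** Here $b_j=A_j$ for all $j\le k$, so $S=W_k$. Substitute

$$V_{k+1}=\cos2k\phi-\tan\phi\sin2k\phi,\qquad V_k=\cos2k\phi+\tan\phi\sin2k\phi$$

to obtain

$$S=(A_k-A_{k+1})\cos2k\phi-(A_k+A_{k+1})\tan\phi\sin2k\phi .$$

Since $(A_k+A_{k+1})/(A_k-A_{k+1})=\cot\gamma\cot2k\gamma=\tau$, the formula for $h$ follows.

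**Case $k=k^*$.** Now $b_j=A_j$ for $j<k$, and $b_k=A_k-C_k$. Using $C_{k+1}+C_{k-1}=2C_1C_k$ and $V_j+V_{j+1}=2\cos2j\phi$,

$$\begin{aligned}S&=W_k-C_k(V_{k+1}+V_{k-1}-2C_1V_k)\\&=C_{k-1}(V_k+V_{k+1})-C_k(V_{k-1}+V_k)\\&=2C_{k-1}\cos2k\phi-2C_k\cos2(k-1)\phi .\end{aligned}$$

We have $0\le2(k-1)\gamma<\pi/2\le2k\gamma<\pi$, so $C_{k-1}>0\ge C_k$. Thus $h$ is a convex combination of two cosines, and $|h|\le1$.

**The first weight.** We have $b_1=2\cos^2\gamma$. Let $B=\sum_{j\le k}b_j$. If $k<k^*$, then $B=\cot\gamma\sin2k\gamma$. If $k=k^*$, then

$$B=\cot\gamma\sin2k\gamma-\cos2k\gamma=\frac{\sin(2k-1)\gamma}{\sin\gamma}\ge\cot\gamma,$$

because $|(2k-1)\gamma-\pi/2|\le\gamma$. In both cases

$$c_1=\frac{b_1}{B}\le\frac{2\sin\gamma\cos\gamma}{\sin\psi_k}\le\frac2{\sqrt{n_k}}.\qquad\blacksquare$$

### A.2. Proof of Lemma 2

Assumption 1 gives $\mathbb E[\epsilon_i\mid\omega,s_{-i}]=0$. Hence $\epsilon_i$ is orthogonal to $X$ and to each $\epsilon_j$ with $j\ne i$. This proves the first two claims.

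It also gives $E_j\epsilon_i=0$ for $j\ne i$, so $E_i\epsilon_i=nE_i\bar\epsilon$. Since agent $i$ knows $g_i$,

$$E_iX=g_i-E_i\epsilon_i=X+\epsilon_i-nE_i\bar\epsilon .$$

Averaging over $i$ yields (2). $\blacksquare$

## Appendix B. Proofs from Section 3

### B.1. Proof of Lemma 3

**Step 1: Hierarchies.** We show by induction that $t_i^\ell$ is a function of $(y_i^1,\dots,y_i^\ell)$. Conditional on $s_i$, the vector

$$\big(X,\ (y_j^1,\dots,y_j^{\ell-1})_{j\ne i}\big)$$

is normal with a nonrandom covariance matrix. By (3), its mean is determined by $(y_i^1,\dots,y_i^\ell)$. For $\ell=1$ this law is $t_i^1$. For $\ell>1$, the induction hypothesis makes $t_i^\ell$ the image of this law under a fixed map.

**Step 2: The best estimator.** All variables are centered and jointly normal, so $\mathbb E[X\mid Y^k]$ is linear in $Y^k$. The joint law is invariant under permutations of agents. Averaging the coefficients over permutations therefore shows that $\mathbb E[X\mid Y^k]$ lies in the span of $\bar y^1,\dots,\bar y^k$.

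By (3), $MX=\bar y^1$ and $M\bar y^\ell=\frac1n\bar y^\ell+\frac{n-1}n\bar y^{\ell+1}$. So this span equals that of $MX,\dots,M^kX$. It follows that $R$ is the minimum of $\|r(M)X\|^2$ over polynomials with $\deg r\le k$ and $r(0)=1$.

**Step 3: Its error.** We have $M\theta_0=\theta_0$. For $a\ge1$, we have $M\theta_a=\rho_a\bar z_a$ and $M\bar z_a=\lambda_a\bar z_a$. Thus

$$\theta_a=\Big(\theta_a-\frac{\rho_a}{\lambda_a}\bar z_a\Big)+\frac{\rho_a}{\lambda_a}\bar z_a$$

splits $\theta_a$ into orthogonal eigenvectors of $M$, with eigenvalues $0$ and $\lambda_a$.

Since $\|\bar z_a\|^2=v_a+p_a/n=p_a\lambda_a/(1-\rho_a)$, the second part has squared norm $p_a\kappa_a$. The first has squared norm $v_a-p_a\kappa_a=p_a\rho_a/(n\lambda_a)$. Terms with different $a$ are independent, so $\|r(M)X\|^2=v_0r(1)^2+F(r)$. $\blacksquare$

### B.2. Proof of Theorem 2(2)

Fix a Gaussian structure from Section 3.2 with $R\ge1/n_k-\eta$. In it, $Y^k$ is a fixed linear function of $Y^m$: either $m=k$, or $m=1$ and $y_i^\ell=\rho_1^{\ell-1}y_i^1$. Hence $R=\operatorname{Var}(X\mid Y^m)$. The covariance matrix of $Y^m$ is nonsingular, because the independent noises $e_{ia}$ enter $Y^m$ through the invertible matrix $(\rho_a^\ell)_{\ell,a\le m}$.

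**Step 1: Finite structures.** For a positive integer $D$, let $\omega=(\omega_{ad})$ be uniform on $\{-1,1\}^{m\times D}$. Agent $i$ observes bits $s_{iad}\in\{-1,1\}$, each independently equal to $\omega_{ad}$ with probability $(1+\sqrt{\rho_a})/2$. Signals are conditionally i.i.d. with full support. The matrix of posteriors is a tensor product of invertible $2\times2$ matrices, so it has full rank.

Given real coefficients $\beta=(\beta_0,(\beta_{ad}))$, define

$$\theta_0=\beta_0,\qquad\theta_a=\sum_d\beta_{ad}\,\omega_{ad},\qquad z_{ia}=\rho_a^{-1/2}\sum_d\beta_{ad}\,s_{iad}.$$

Define $X$ and $y_i^\ell$ from these variables as in Section 3.1, and call the resulting structure $P_\beta$.

We have $\mathbb E[z_{ia}\mid\omega]=\theta_a$ and $E_i\theta_a=\rho_az_{ia}$. So (3) holds, and every iterated expectation of order at most $k$ is an entry of $Y^k$. The reading $\theta_0+\sum_az_{ia}$ gives

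$$\sigma^2(P_\beta)\le\sum_{a=1}^m\frac{1-\rho_a}{\rho_a}\sum_d\beta_{ad}^2 . \tag{6}$$

**Step 2: Random coefficients.** Draw $\beta_0\sim N(0,v_0)$ and $\beta_{ad}\sim N(0,v_a/D)$, independently of one another and of $(\omega,s)$. The right side of (6) then has mean one.

Suppose a function $\hat X$ of the iterated expectations is worth $N$ signals on the class in the theorem. Averaging its guarantee over $\beta$ gives

$$N\,\mathbb E(\hat X-X)^2\le1 . \tag{7}$$

**Step 3: The Gaussian limit.** Conditional on $(\omega,s)$, the variables $\theta_a$ and $z_{ia}$ are linear in $\beta$, so they are centered and jointly normal. Those with different indices $a$ are conditionally independent.

The conditional variances of $\theta_a$ and $z_{ia}$ are $v_a$ and $v_a/\rho_a=v_a+p_a$. By the law of large numbers, the conditional covariances of $(\theta_a,z_{ia})$, and of $(z_{ia},z_{ja})$ for $j\ne i$, converge in probability to $v_a$ as $D\to\infty$. These limits are the covariances of the Gaussian structure.

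The limiting covariance matrix of $Y^m$ is nonsingular, so $\operatorname{Var}(X\mid Y^m,\omega,s)\to R$ in probability. Since $\hat X$ is a function of $Y^m$, Fatou's lemma gives

$$\liminf_{D\to\infty}\mathbb E(\hat X-X)^2\ \ge\ R\ \ge\ \frac1{n_k}-\eta .$$

Combining this with (7) and letting $\eta\to0$ gives $N\le n_k$. $\blacksquare$
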